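\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\EE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\dn{\downarrow}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\oy{\bar y}
\def\ou{\bar u}
\def\ov{\bar v}
\def\OO{\mathcal{O}}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

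\begin{document}

\title{\bf Isolated Calmness in Regularized Least Squares\\ beyond Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} Nghia and Pham proved that a tangent cone condition ensures isolated calmness of the solution mapping of a regularized least-squares problem when the regularizer grows quadratically. We show that growth of order $2+\alpha$ suffices for a class of {\em $\alpha$-regular} functions, which for $\alpha=0$ contains every convex function, and that this order is sharp. For sums of Schatten $p$-norms, solution uniqueness implies isolated calmness for all linear operators exactly when $1<p\le(3+\sqrt5)/2$. For every other $p$, the nuclear norm included, no cone independent of the measurement operator characterizes the property in general. We also identify, for an arbitrary convex regularizer, the weakest sufficient condition given by such a cone.}
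\end{quote}

\section{Introduction}

A signal in a Euclidean space $\XX$ that is seen only through noisy linear measurements $b\approx\Phi x$ is commonly estimated by solving
\begin{equation}\label{eq:P}
\min_{x\in\XX}\quad \frac1{2\mu}\|\Phi x-b\|^2+h(x)\qquad\mbox{with}\quad h(x):=g(Kx).
\end{equation}
Here $\Phi:\XX\to\EE$ and $K:\XX\to\YY$ are linear operators between Euclidean spaces, $\mu>0$, and $g:\YY\to\R\cup\{\infty\}$ is lower semicontinuous and convex with $\Im K\cap\dom g\ne\emptyset$. Let $S(b,\mu)$ be the solution set. Lipschitz continuity of $S$ has been studied for regularizers with $\mathcal C^2$-cone reducible conjugates and for piecewise linear-quadratic ones \cite{CHNS,SHN26,YYZ26}. We are concerned with its pointwise counterpart \cite{DR09}. The mapping $S$ is {\em isolated calm} at $(\bar b,\bar\mu)$ for $\ox\in S(\bar b,\bar\mu)$ if, for some $\kappa>0$,
\[
\|x-\ox\|\le\kappa\big(\|b-\bar b\|+|\mu-\bar\mu|\big)\quad\mbox{whenever $x\in S(b,\mu)$ and $(x,b,\mu)$ is near $(\ox,\bar b,\bar\mu)$.}
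\]

The closest earlier result is due to Nghia and Pham \cite[Theorem~4.3]{NP26}. Put $\ov:=\Phi^*(\bar b-\Phi\ox)/\bar\mu$ and let $\oy$ be a {\em multiplier}, that is, $\oy\in\partial g(K\ox)$ and $K^*\oy=\ov$. They show that
\begin{equation}\label{eq:N}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)\cap\Im K}(K\ox)\big)=\{0\}
\end{equation}
is necessary for isolated calmness, and that
\begin{equation}\label{eq:S}
\Ker\Phi\cap K^{-1}\big(T_{\partial g^*(\oy)}(K\ox)\big)=\{0\}
\end{equation}
is sufficient if $g$ has quadratic growth at $K\ox$ for $\oy$. The two conditions agree when $\partial g^*(\oy)$ is polyhedral or its relative interior meets $\Im K$.

This leaves two questions. The first is whether quadratic growth is needed. It excludes the Schatten $p$-norms and the $\ell_{1,p}$ group norms for all $2<p<\infty$; see \cite{ZZS15} for the related failure of error bounds. The proof in \cite{NP26} cannot dispense with it, since it controls all tilt perturbations, and this forces the objective to grow quadratically \cite{AG08}. The second question is whether the gap between \eqref{eq:N} and \eqref{eq:S} can be closed, for instance for the nuclear norm. For the equality constrained problem, formally $\bar\mu=0$, the papers \cite{NPV25,NPVV26} characterize stability by a tangent cone that itself depends on $\Phi$. That is a different property: for the group Lasso it may fail at a unique solution \cite{NPVV26}, while the present one cannot \cite[Corollary~4.5]{NP26}.

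\medskip
{\bf Our Contribution.} A change of $(b,\mu)$ moves the subgradient of $h$ only inside $(\Ker\Phi)^\perp$. We record this in a cone $\OO_h(\ox|\,\ov)$, independent of $\Phi$, which we call the {\em orthogonal kernel}. For every convex regularizer, $\Ker\Phi\cap\OO_h(\ox|\,\ov)=\{0\}$ is the weakest sufficient condition of its shape. Our main result, Theorem~\ref{thm:main}, uses this cone to show that \eqref{eq:S} remains sufficient under growth of order $2+\alpha$ when $g$ is $\alpha$-regular. The case $\alpha=0$ gives back the sufficient condition and the characterization of Nghia and Pham. For every $\alpha\ge0$, the order $2+\alpha$ cannot be raised.

For $g(u)=\sum_J\|u_J\|_{S_p}$, a sum of Schatten $p$-norms of matrix blocks, it follows that isolated calmness, solution uniqueness and \eqref{eq:S} are equivalent for all $K$ and $\Phi$ when
\[
1<p\le p_*:=\frac{3+\sqrt5}{2}=2.618\ldots
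\]
The equivalence fails for every finite $p>p_*$, already for the $\ell_{1,p}$ norm with two groups. For a single Schatten norm the corresponding threshold is $p=3$.

The second question has a negative answer. For the nuclear norm, \eqref{eq:N} is not sufficient and \eqref{eq:S} is not necessary (Example~\ref{ex:nuc}). More generally, Section~\ref{sec:lim} shows for any norm $g$ that, once a group Lasso term is allowed, either uniqueness always implies isolated calmness, or some instance is not decided by any cone independent of $\Phi$. Sums of Schatten norms fall in the second case for every $p\notin(1,p_*]$, and deciding isolated calmness is then coNP-hard.

\section{Preliminaries}

We follow the notation of \cite{R70}. For a closed convex set $C$ and $u\in C$, the tangent cone $T_C(u)$ is the closure of $\cone(C-u):=\R_+(C-u)$. The Schatten norm $\|u\|_{S_p}$ of a real matrix is the $\ell_p$ norm of its singular values. It is the $\ell_p$ norm on diagonal matrices and the Euclidean norm on row vectors. The group Lasso norm $\|\cdot\|_{1,2}$ is a sum of Euclidean norms over a partition of the coordinates.

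We use Hoffman's bound \cite{H52} in the following form. For each matrix $A$ there is $\kappa>0$ such that
\[
\dist\big(x;\{x'|\,Ax'\le c\}\big)\le\kappa\|(Ax-c)_+\|
\]
for all $x$ and all $c$ for which the set is nonempty.

Given $\oy\in\partial g(\ou)$, define
\begin{equation}\label{eq:G}
G(u):=g(\ou+u)-g(\ou)-\la\oy,u\ra .
\end{equation}
This function is convex and nonnegative, and its zero set is $\partial g^*(\oy)-\ou$. {\em Quadratic growth} of $g$ at $\ou$ for $\oy$ means that $G(u)\ge c\dist(\ou+u;\partial g^*(\oy))^2$ near $u=0$ for some $c>0$.

Fix $\ox\in S(\bar b,\bar\mu)$, so that $\ov\in\partial h(\ox)$. Isolated calmness always refers to $(\bar b,\bar\mu)$ and $\ox$. Set
\[
H(x):=h(\ox+x)-h(\ox)-\la\ov,x\ra .
\]
The objective at $\ox+x$ exceeds the optimal value by $\frac1{2\bar\mu}\|\Phi x\|^2+H(x)$. Hence
\begin{equation}\label{eq:sol}
S(\bar b,\bar\mu)=(\ox+\Ker\Phi)\cap\partial h^*(\ov).
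\end{equation}
A multiplier $\oy$ exists if $\Im K$ meets $\ri(\dom g)$ \cite[Theorem~23.9]{R70}, in particular if $g$ is a norm. For any multiplier and $\ou=K\ox$ we have $H=G\circ K$, and so $\partial h^*(\ov)=K^{-1}(\partial g^*(\oy))$. As in \cite{FNP24,NPVV26}, it follows from \eqref{eq:sol} that $\ox$ is the unique solution if and only if
\begin{equation}\label{eq:U}
\Ker\Phi\cap K^{-1}\big(\cone(\partial g^*(\oy)-K\ox)\big)=\{0\}.
\end{equation}
By \cite[Lemma~4.2]{NP26}, condition \eqref{eq:N} can be written without a multiplier as
\begin{equation}\label{eq:N2}
\Ker\Phi\cap T_{\partial h^*(\ov)}(\ox)=\{0\}.
\end{equation}

\section{The orthogonal kernel of the subgradient graphical derivative}

\begin{Definition}[Orthogonal kernel]\label{def:O}
The cone $\OO_h(\ox|\,\ov)$ consists of all $w\in\XX$ for which there are sequences
\begin{equation}\label{eq:seq}
t_k\dn0,\quad w_k\to w,\quad z_k\to0\qquad\mbox{with}\quad \ov+t_kz_k\in\partial h(\ox+t_kw_k)
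\end{equation}
such that $\la z_k,w\ra=0$ for every $k$.
\end{Definition}

Without the last requirement, \eqref{eq:seq} defines the kernel of the graphical derivative $D\partial h(\ox|\,\ov)$, on which \cite{NP26} is built. Taking $z_k=0$ gives the first of the inclusions
\[
T_{\partial h^*(\ov)}(\ox)\subset\OO_h(\ox|\,\ov)\subset\Ker D\partial h(\ox|\,\ov).
\]
The cone on the right does not detect growth that is slower than quadratic. We will see that the middle one does, for the following functions.

\begin{Definition}[Higher-order growth and $\alpha$-regularity]\label{def:A}
Let $\oy\in\partial g(\ou)$, let $G$ be as in \eqref{eq:G}, and let $\alpha\ge0$. We say that $g$ has {\em growth of order $\nu$} at $\ou$ for $\oy$ if
\begin{equation}\label{eq:gr}
\liminf_{t\dn0,\ e'\to e}\frac{G(te')}{t^\nu}>0\quad\mbox{for all}\quad e\notin T_{\partial g^*(\oy)}(\ou).
\end{equation}
We call $g$ {\em $\alpha$-regular} there if, on an open ball $U$ around $0$, we have $G=G_1+G_2+G_3$ with convex functions $G_i:U\to[0,\infty]$ satisfying the following for some $M>0$.
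\begin{itemize}
\item[\bf(R1)] $G_1$ is $\mathcal C^2$, and $\|\nabla^2G_1(u)e\|\le M\|u\|^\alpha\|e\|$ for $u\in U$ and $e\in\Ker\nabla^2G_1(0)$.
\item[\bf(R2)] There is a polyhedral cone $Q$ such that $G_2=0$ on $Q\cap U$ and
\[
\dist(u;Q)^{1+\alpha}\le M\|u\|\,G_2(u)^\alpha\quad\mbox{for}\quad u\in U\cap\dom G_2 .
\]
\item[\bf(R3)] $G_3(u)=\sum_{i=1}^m f_i(\la a_i,u\ra)$ with $a_i\in\YY$ and convex $f_i:\R\to[0,\infty]$ such that $f_i(0)=0$.
\end{itemize}
Here $0^0:=1$. Condition $(A_\alpha)$ means that $g$ is $\alpha$-regular and has growth of order $2+\alpha$. If $G$ itself has the form in (R3) near $0$, we say that $g$ is {\em of ridge type}.
\end{Definition}

\begin{Remark}\label{rem:A}
(a) The limit in \eqref{eq:gr} is the higher-order lower derivative of Studniarski \cite{S86}. With $C=\partial g^*(\oy)$, condition \eqref{eq:gr} follows from a local bound $G(u)\ge c\dist(\ou+u;C)^\nu$, because $\dist(\ou+te';C)\ge t\dist(e';T_C(\ou))$.

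(b) Every convex function is $0$-regular: take $G_2=G$ and $Q=\{0\}$. Thus quadratic growth implies $(A_0)$.

(c) Each of the three parts may be absent, with $Q=\YY$ if $G_2=0$. Condition (R1) holds when $\nabla^2G_1$ is H\"older continuous with exponent $\alpha$. Every separable function $\sum_ig_i(u_i)$ is of ridge type.

(d) If each $g_J$ satisfies $(A_\alpha)$ with the same $\alpha$, then so does $g(u)=\sum_Jg_J(u_J)$. Indeed, we add the decompositions and take the product of the cones $Q_J$; the tangent cone in \eqref{eq:gr} is also a product.
\end{Remark}

\begin{Lemma}[Schatten norms]\label{lem:Sch}
Let $g=\|\cdot\|_{S_p}$ with $1<p<\infty$, let $\oy\in\partial g(\ou)$, and put $\nu:=\max\{2,p\}$. Then $\partial g^*(\oy)$ is $\{0\}$ or a ray, and $(A_\alpha)$ holds in each of the following cases:
\begin{itemize}
\item[\bf(i)] $p\le2$ and $\alpha=0$;
\item[\bf(ii)] $\ou=0$ and $0\le\alpha\le1/(\nu-1)$;
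\item[\bf(iii)] $\ou\ne0$, $2<p\le3$ and $\alpha=p-2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $Q:=\partial g^*(\oy)=\{u|\,g(u)=\la\oy,u\ra\}$. We claim that, for some $c>0$,
\begin{equation}\label{eq:uc}
g(u)-\la\oy,u\ra\ge c\|u\|\,\delta(u)^\nu\quad\mbox{for }u\ne0,\qquad\mbox{where}\quad\delta(u):=\frac{\dist(u;Q)}{\|u\|}\in[0,1].
\end{equation}
If the dual norm of $\oy$ is less than one, this is clear and $Q=\{0\}$. Otherwise choose $B$ with $g(B)=\la\oy,B\ra=1$. The norm $g$ is uniformly convex of power type $\nu$; see \cite{BCL94}. That is, $g(\frac{A+B}2)\le1-c_0\,g(A-B)^\nu$ for some $c_0>0$ whenever $g(A)=g(B)=1$. Hence $1-\la\oy,A\ra\ge2c_0\,g(A-B)^\nu$. By homogeneity, $Q=\R_+B$ and \eqref{eq:uc} holds. Remark~\ref{rem:A}(a) now gives growth of order $\nu$, which proves (i).

In case (ii), $G$ is continuous, positively homogeneous, and positive outside $Q=T_Q(0)$. So \eqref{eq:gr} holds with every order at least one. Since $\nu\alpha\le1+\alpha$, we get from \eqref{eq:uc} that
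\[
\|u\|\,G(u)^\alpha\ge c^\alpha\|u\|^{1+\alpha}\delta(u)^{\nu\alpha}\ge c^\alpha\dist(u;Q)^{1+\alpha}.
\]
Thus $G_2=G$ satisfies (R2).

In case (iii), it suffices to show that $g$ has an $\alpha$-H\"older Hessian near $\ou$. Let $f(t)=|t|^p$, so that $f''$ is $\alpha$-H\"older with some constant $c_1$. We have $2g(u)^p=\tr f(A)$ for $A=\left(\begin{smallmatrix}0&u\\u^T&0\end{smallmatrix}\right)$. On symmetric matrices, the gradient of $\tr f$ is $A\mapsto f'(A)$. In an eigenbasis of $A$, the derivative of this map multiplies the entry $(i,j)$ by the divided difference of $f'$ at the $i$th and $j$th eigenvalues \cite[Theorem~V.3.3]{B97}. The Hessian of $\tr f$ is therefore represented by
\[
\int_0^1f''\big(sA\otimes I+(1-s)I\otimes A\big)\,ds .
\]
Let $W,W'$ be symmetric matrices with orthonormal eigenvectors $\xi_i,\xi_j'$ and eigenvalues $\lambda_i,\lambda_j'$. As $|\la\xi_i,\xi'_j\ra|\le1$ and $\alpha\le1$,
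\[
|\la\xi_i,(f''(W)-f''(W'))\xi_j'\ra|\le c_1|\lambda_i-\lambda_j'|^\alpha|\la\xi_i,\xi_j'\ra|^\alpha=c_1|\la\xi_i,(W-W')\xi_j'\ra|^\alpha\le c_1\|W-W'\|^\alpha .
\]
So $g^p$ has an $\alpha$-H\"older Hessian. The same is true of its $p$th root near $\ou\neq0$.
\end{proof}

The next theorem is the main result of this section. Its treatment of $G_3$, by signs and Hoffman's bound, is in the spirit of the Lipschitz estimates for best $\ell_p$ approximation in \cite{HK68,BFLX97}.

\begin{Theorem}[Upper estimate of the orthogonal kernel]\label{thm:O}
Let $\oy$ be a multiplier. Suppose that, at $K\ox$ for $\oy$, the function $g$ satisfies $(A_\alpha)$ for some $\alpha\ge0$ or is of ridge type. Then
\[
\OO_h(\ox|\,\ov)\subset K^{-1}\big(T_{\partial g^*(\oy)}(K\ox)\big).
\]
\end{Theorem}

\begin{proof}
Take $w\in\OO_h(\ox|\,\ov)$ with sequences as in Definition~\ref{def:O}. Put $x_k:=t_kw_k$ and $e:=Kw$. Since $t_kz_k\in\partial H(x_k)$ and $H(0)=0$,
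\begin{equation}\label{eq:o2}
G(Kx_k)=H(x_k)\le\la t_kz_k,x_k\ra=o(t_k^2).
\end{equation}
Under $(A_0)$ this already gives $e\in T_{\partial g^*(\oy)}(K\ox)$. Suppose that $(A_\alpha)$ holds with $\alpha>0$. By \eqref{eq:gr}, it is enough to prove
\begin{equation}\label{eq:goal}
G(t_ke/2)=o(t_k^{2+\alpha}).
\end{equation}
Throughout, $k$ is large.

{\bf Step 1: the smooth part.} As $G_1\ge0=G_1(0)$, we have $\nabla G_1(0)=0$, and $\nabla^2G_1(0)$ is positive semidefinite. Taylor's formula and \eqref{eq:o2} give $\nabla^2G_1(0)e=0$, and then $\nabla G_1(Kx_k)=o(t_k)$. By (R1) and the mean value theorem,
\[
\la\nabla G_1(t_ke)-\nabla G_1(Kx_k),e\ra=O(t_k^\alpha)\,t_k\|e-Kw_k\|=o(t_k^{1+\alpha}).
\]
Together with the convexity of $G_1$, this yields
\begin{equation}\label{eq:G1}
G_1(t_ke/2)\le\frac{t_k}2\la\nabla G_1(t_ke),e\ra=\frac{t_k}2\la\nabla G_1(Kx_k),e\ra+o(t_k^{2+\alpha}).
\end{equation}
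Define $R:=(G_2+G_3)\circ K$, $r_k:=t_kz_k-K^*\nabla G_1(Kx_k)$ and $\ve_k:=\|r_k\|/t_k$. Then $\ve_k\to0$, and the sum rule with a differentiable term gives
\begin{equation}\label{eq:sub}
R(x_k)-R(x)\le\la r_k,x_k-x\ra\quad\mbox{for all}\quad x\in K^{-1}(U).
\end{equation}

{\bf Step 2: moving $x_k$ into $K^{-1}(Q)$.} Consider the polyhedron
\[
\Omega_k:=\{x|\ Kx\in Q,\ \mbox{and $\la a_i,Kx\ra$ lies between $0$ and $\la a_i,Kx_k\ra$ for all $i$}\}.
\]
It contains $0$ and is described by linear inequalities whose left-hand sides do not depend on $k$. The point $x_k$ can violate only those that come from $Q$. Let $x_k'$ be the projection of $x_k$ onto $\Omega_k$, so that $\|x_k'\|\le\|x_k\|$. Hoffman's bound provides $\kappa>0$, independent of $k$, with
\[
\eta_k:=\|x_k-x_k'\|\le\kappa\dist(Kx_k;Q).
\]
We have $G_2(Kx_k')=0$. Moreover $G_3(Kx_k')\le G_3(Kx_k)$, since each $f_i$ is convex and minimal at $0$. So \eqref{eq:sub} gives
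\begin{equation}\label{eq:G2}
0\le G_2(Kx_k)\le R(x_k)-R(x_k')\le\ve_kt_k\eta_k .
\end{equation}
By (R2), $\eta_k^{1+\alpha}\le\kappa^{1+\alpha}M\|Kx_k\|(\ve_kt_k\eta_k)^\alpha$. Consequently
\begin{equation}\label{eq:eta}
\eta_k=o(t_k^{1+\alpha}).
\end{equation}
In particular $x_k'/t_k\to w$. Hence $e\in Q$ and $G_2(t_ke/2)=0$.

{\bf Step 3: moving back along $w$.} Put $x_k'':=x_k'-t_kw/2$, so that $Kx_k''/t_k\to e/2$. A homogeneous inequality describing $Q$ that is active at $e$ holds at $Kx_k''$ because it holds at $Kx_k'$. One that is inactive at $e$ holds at $Kx_k''$ by convergence. Thus $Kx_k''\in Q$. Convergence also gives $\la a_i,Kx_k''\ra\la a_i,e\ra\ge0$ for each $i$. By convexity and $f_i(0)=0$, we have $f_i(s)+f_i(s')\le f_i(s+s')$ whenever $ss'\ge0$. Using \eqref{eq:G2} for the last inequality, we obtain
\[
R(x_k'')+G_3(t_ke/2)\le R(x_k')\le R(x_k).
\]
Now \eqref{eq:sub} at $x=x_k''$ shows that
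\begin{equation}\label{eq:G3}
G_3(t_ke/2)\le\la r_k,x_k-x_k''\ra\le\frac{t_k}2\la r_k,w\ra+\ve_kt_k\eta_k .
\end{equation}
Adding \eqref{eq:G1} and \eqref{eq:G3}, and using \eqref{eq:eta}, we arrive at
\[
G(t_ke/2)\le\frac{t_k^2}2\la z_k,w\ra+o(t_k^{2+\alpha}).
\]
Since $\la z_k,w\ra=0$, this is \eqref{eq:goal}.

Finally, let $g$ be of ridge type. Step~3 applies with $Q=\YY$, $x_k'=x_k$, $\eta_k=0$ and $r_k=t_kz_k$. Then \eqref{eq:G3} reads $G(t_ke/2)\le0$, so $K\ox+t_ke/2\in\partial g^*(\oy)$.
\end{proof}

\section{Isolated calmness without quadratic growth}

We begin by writing out the Levy--Rockafellar criterion \cite{DR09} for $S$. The lemma is the analogue for $\bar\mu>0$ of the criteria in \cite[Theorem~3.3]{NPV25} and \cite[Theorem~3.8]{NPVV26}.

\begin{Lemma}[Sequential criterion]\label{lem:seq}
The mapping $S$ fails to be isolated calm if and only if there are a nonzero $w\in\Ker\Phi$ and sequences as in \eqref{eq:seq} with $z_k\in\Im\Phi^*$ for all $k$.
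\end{Lemma}

\begin{proof}
Put $\bar\lambda:=(\bar b-\Phi\ox)/\bar\mu$. If isolated calmness fails, there are $x_k\in S(b_k,\mu_k)$ with $t_k:=\|x_k-\ox\|\dn0$ and $\|b_k-\bar b\|+|\mu_k-\bar\mu|=o(t_k)$. The vector $\lambda_k:=(b_k-\Phi x_k)/\mu_k$ satisfies $\Phi^*\lambda_k\in\partial h(x_k)$ and
\[
\Phi(x_k-\ox)+\mu_k(\lambda_k-\bar\lambda)=b_k-\bar b-(\mu_k-\bar\mu)\bar\lambda=o(t_k).
\]
The two terms on the left have a nonnegative inner product, by monotonicity of $\partial h$. So each of them is $o(t_k)$. Take $w_k:=(x_k-\ox)/t_k$ and $z_k:=\Phi^*(\lambda_k-\bar\lambda)/t_k$, and pass to a subsequence on which $w_k$ converges.

Conversely, write $z_k=\Phi^*\ell_k$ with $\ell_k\to0$, and let $b_k:=\bar b+t_k(\Phi w_k+\bar\mu\ell_k)$. Then $\ox+t_kw_k\in S(b_k,\bar\mu)$ and $b_k-\bar b=o(t_k)$. Since $w\ne0$, isolated calmness fails.
\end{proof}

The choice $z_k=0$ recovers the necessity of \eqref{eq:N2}. By an {\em augmentation} of the problem we mean the replacement of $\Phi$ by $(\Phi,\Psi)$ and of $\bar b$ by $(\bar b,\Psi\ox)$, where $\Psi$ is any linear operator on $\XX$. This leaves $\ov$ unchanged and $\ox$ optimal. We can now state our main result.

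\begin{Theorem}[Isolated calmness under higher-order growth]\label{thm:main}
Let $\ox\in S(\bar b,\bar\mu)$.
\begin{itemize}
\item[\bf(a)] The condition
\begin{equation}\label{eq:O}
\Ker\Phi\cap\OO_h(\ox|\,\ov)=\{0\}
\end{equation}
holds if and only if $S$ and the solution mappings of all augmentations are isolated calm. If $\dim\Ker\Phi\le1$, it is equivalent to isolated calmness of $S$ alone.
\item[\bf(b)] Let $\oy$ be a multiplier. Suppose that, at $K\ox$ for $\oy$, either $g$ is $\alpha$-regular and has growth of order $2+\alpha$ for some $\alpha\ge0$, or $g$ is of ridge type. Then \eqref{eq:S} implies that $S$ is isolated calm.
\item[\bf(c)] In the setting of {\rm(b)}, condition \eqref{eq:S} characterizes isolated calmness if
\[
\mbox{{\bf(i)} $\cone(\partial g^*(\oy)-K\ox)$ is closed,}\qquad\mbox{or}\qquad\mbox{{\bf(ii)} $\Im K\cap\ri\partial g^*(\oy)\ne\emptyset$.}
\]
Under {\rm(i)}, both properties are equivalent to uniqueness of the solution $\ox$.
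\item[\bf(d)] For every $\alpha\ge0$ and every $\nu>2+\alpha$, assertion {\rm(b)} becomes false if the order $2+\alpha$ is replaced by $\nu$. This is so even when $K$ is the identity on $\R^2$ and $\partial g^*(\oy)$ is a singleton.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) In Lemma~\ref{lem:seq} we have $\la z_k,w\ra=0$, so \eqref{eq:O} implies isolated calmness. It also passes to augmentations, whose kernels are smaller. Conversely, let $0\ne w\in\Ker\Phi\cap\OO_h(\ox|\,\ov)$, and augment by the orthogonal projection onto $w^\perp$. The adjoint of the new operator has image $w^\perp$, so Lemma~\ref{lem:seq} shows that isolated calmness fails. If $\dim\Ker\Phi=1$, then $\Im\Phi^*=w^\perp$ without augmentation.

(b) By Theorem~\ref{thm:O}, condition \eqref{eq:S} implies \eqref{eq:O}.

(c) Suppose that $S$ is isolated calm, and put $D:=\cone(\partial g^*(\oy)-K\ox)$. The solution set is convex, so $\ox$ is its only point. Under (i), the uniqueness criterion \eqref{eq:U} coincides with \eqref{eq:S}. Under (ii), choose $\hat x$ with $K\hat x\in\ri\partial g^*(\oy)$, so that $K(\hat x-\ox)\in\ri D$. If $Kw$ lies in the closure of $D$, then $K(w+\ve(\hat x-\ox))\in D$ for all $\ve>0$ \cite[Theorem~6.1]{R70}. Letting $\ve\dn0$ gives $w\in T_{\partial h^*(\ov)}(\ox)$. Thus the necessary condition \eqref{eq:N2} implies \eqref{eq:S}.

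(d) Every convex function is $0$-regular, so the case $\alpha=0$ follows from any case with $0<\alpha<\nu-2$. Let $\alpha>0$ and $r:=1+1/\alpha$. Take
\[
g(u):=|u_1|^\nu+\big(\|u\|_r-u_1\big),\qquad\Phi u:=u_2,\qquad(\bar b,\bar\mu):=(0,1),\qquad\ox=\oy=0 .
\]
Then $\partial g^*(0)=\{0\}$, so \eqref{eq:S} holds, and $g$ has growth of order $\nu$. The first summand satisfies (R1). The second satisfies (R2) with $Q=\R_+\times\{0\}$. Indeed, both sides of (R2) are homogeneous of degree $1+\alpha=r\alpha$. On the unit circle, $\|u\|_r-u_1$ vanishes only at $(1,0)$, where it is asymptotic to $|u_2|^r/r$.

For $s,\beta>0$ and $\gamma:=(1+\beta^r)^{-(r-1)/r}$, we have
\[
\nabla g(s,\beta s)=\big(\nu s^{\nu-1}+\gamma-1,\ \gamma\beta^{r-1}\big).
\]
For small $s$, choose $\beta$ so that the first entry vanishes. Then $\beta^r=O(s^{\nu-1})$, and the second entry is $O(s^{(\nu-1)/(1+\alpha)})=o(s)$. Lemma~\ref{lem:seq} with $w=(1,0)$ shows that $S$ is not isolated calm.
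\end{proof}

Part (a) makes \eqref{eq:O} optimal in the following sense. Suppose that a cone $\mathcal C$ depends only on $(g,K,\ox,\ov)$ and possibly a multiplier, and that $\Ker\Phi\cap\mathcal C=\{0\}$ always ensures isolated calmness. This condition passes to augmentations, and therefore it implies \eqref{eq:O}.

\begin{Corollary}[Isolated calmness and uniqueness for Schatten norms]\label{cor:Sch}
Let $g(u)=\sum_J\|u_J\|_{S_p}$, with finitely many matrix blocks of arbitrary sizes. Suppose that $1<p\le p_*$, or that there is only one block and $1<p\le3$. For any $K$, $\Phi$ and multiplier $\oy$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $S$ is isolated calm at $(\bar b,\bar\mu)$ for $\ox$;
\item[\bf(ii)] $S(\bar b,\bar\mu)=\{\ox\}$;
\item[\bf(iii)] condition \eqref{eq:S} holds.
\end{itemize}
\end{Corollary}

\begin{proof}
By Lemma~\ref{lem:Sch}, the set $\partial g^*(\oy)$ is polyhedral. In view of Theorem~\ref{thm:main}(c) and Remark~\ref{rem:A}(d), we only need one $\alpha$ for which the lemma gives $(A_\alpha)$ on all blocks. If $p\le2$, take $\alpha=0$. If $2<p\le3$, the value $\alpha=p-2$ serves the nonzero blocks of $K\ox$. It serves the zero blocks when $p-2\le1/(p-1)$, that is, when $p\le p_*$. For a single block with $K\ox=0$, take $\alpha=0$.
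\end{proof}

Absorbing a diagonal embedding into $K$, we obtain the same result for the analysis $\ell_{1,p}$ group Lasso with $1<p\le p_*$. The next two examples show that both upper thresholds are exact. In each, $K$ is the identity, $\bar\mu=1$ and $\bar b=(2,0,0)$.

\begin{Example}[The threshold $p_*$]\label{ex:group}
For $2<p<\infty$, let
\[
g(x)=\|(x_1,x_2)\|_p+\|(x_3,x_4)\|_p,\qquad\Phi x=(x_1+x_3,\ x_2-x_3,\ x_4).
\]
The point $\ox=(1,0,0,0)$ is optimal, with $\ov=(1,0,1,0)$ and $\partial g^*(\ov)=\R_+\times\{0\}\times\R_+\times\{0\}$. The kernel of $\Phi$ is spanned by $w=(-1,1,1,0)$, so $\ox$ is the unique solution by \eqref{eq:sol}. For $s,\beta>0$ and $\gamma:=(1+\beta^p)^{-(p-1)/p}$,
\[
\nabla g(1-s,s,s,\beta s)-\ov=\big(O(s^p),\ s^{p-1}(1+o(1)),\ \gamma-1,\ \gamma\beta^{p-1}\big)\quad\mbox{as }s\dn0,
\]
and the first two entries do not depend on $\beta$. For small $s$ we can choose $\beta$, with $\beta^p=O(s^{p-1})$, so that this vector is orthogonal to $w$. Its norm is then $O(s^{(p-1)^2/p})$, which is $o(s)$ if $p>p_*$. By Lemma~\ref{lem:seq}, isolated calmness fails for all such $p$.

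If $2<p\le p_*$, then $S$ is isolated calm by Corollary~\ref{cor:Sch}. Yet the objective at $\ox+sw$, $s>0$, exceeds its minimum only by $O(s^p)$. So isolated calmness holds at a solution that is not strong, and this cannot be obtained through tilt perturbations.
\end{Example}

\begin{Example}[The threshold $3$]
Let $g=\|\cdot\|_{S_p}$ on $\R^{2\times2}$ with $3<p<\infty$, and let $\Phi x=(x_{11},x_{12},x_{21})$. Then $\ox=\ov=\diag(1,0)$, and this solution is unique since $\partial g^*(\ov)=\R_+\ox$. Let $V_s$ be the rotation by the angle $\arctan s^{(p-1)/2}$, which is $o(s)$. Put $x(s):=V_s\diag(1,-s)V_s^T$. Then $x(s)=\ox-s\diag(0,1)+o(s)$ and
\[
\nabla g(x(s))=(1+s^p)^{-(p-1)/p}\,V_s\diag(1,-s^{p-1})V_s^T=\ov+o(s).
\]
The $(2,2)$ entry of this gradient is zero by the choice of the angle. By Lemma~\ref{lem:seq}, $S$ is not isolated calm.
\end{Example}

Even under quadratic growth, \eqref{eq:O} decides cases that \eqref{eq:N} and \eqref{eq:S} leave open.

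\begin{Example}[Analysis nuclear norm]\label{ex:nuc}
For $x=(\tau,d,s)\in\R^3$ and $\gamma\in\{0,1\}$, let
\[
h(x)=\max\{\|(\tau,d)\|,\|(\tau-d,s)\|\}+\gamma\|(\tau-s,d)\|+\gamma\|(\tau+s,d)\| .
\]
For $a,c\in\R^2$, the matrix $\frac12\left(\begin{smallmatrix}a_1+c_1&c_2-a_2\\c_2+a_2&a_1-c_1\end{smallmatrix}\right)$ has singular values $\frac12\big|\|a\|\pm\|c\|\big|$, and so has nuclear norm $\max\{\|a\|,\|c\|\}$. Using a block diagonal matrix, we can thus write $h=g\circ K$ with $g$ the nuclear norm. Take $\Phi x=(\tau,d)$, $\bar b=(2+2\gamma,0)$ and $\bar\mu=1$. Then $\ox=(1,0,0)$ is optimal, $\ov=(1+2\gamma,0,0)$, and $\Ker\Phi$ is spanned by $w=(0,0,1)$.

Since $\partial h^*(\ov)=\R_+\ox$, condition \eqref{eq:N} holds. At $x(s):=(1,s^2/2,s)$ the two terms of the maximum are equal, and $H(x(s)-\ox)=O(s^4)$. The nuclear norm has quadratic growth \cite{ZS17}. Hence $Kw\in T_{\partial g^*(\oy)}(K\ox)$ for every multiplier $\oy$, and \eqref{eq:S} fails for all of them.

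If $\gamma=0$, the gradient of $\|(\tau,d)\|$ at $x(s)$ belongs to $\partial h(x(s))$. It equals $\ov+O(s^2)$ and is orthogonal to $w$. So \eqref{eq:O} fails and $S$ is not isolated calm.

If $\gamma=1$ and $\tau>0$, the function $h(\tau,d,\cdot)$ is even and strictly convex: use the last term when $d\ne0$ and the first when $d=0$. A subgradient orthogonal to $w$ therefore exists only where $s=0$. So \eqref{eq:O} holds and $S$ is isolated calm.
\end{Example}

\section{Limits of cone conditions}\label{sec:lim}

One might hope that some other cone gives a characterization where \eqref{eq:N} and \eqref{eq:S} do not. We say that $h$ {\em admits a cone test} at $(\ox,\ov)\in\gph\partial h$ if there is a cone $\mathcal C$ with the following property: for all $(\Phi,\bar b,\bar\mu)$ with $\ov=\Phi^*(\bar b-\Phi\ox)/\bar\mu$, isolated calmness is equivalent to $\Ker\Phi\cap\mathcal C=\{0\}$.

\begin{Theorem}[Encoding maximum cuts]\label{thm:cut}
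Suppose that a problem \eqref{eq:P}, with a seminorm $h_0$ and an operator $\Phi_0$ into $\R^n$, has a unique solution $\ox_0$ at which isolated calmness fails. Let $\ov_0$ be the associated subgradient. For every graph $(V,E)$ and integer $m\ge1$, there is a problem \eqref{eq:P} with a regularizer $h(\xi)=h_0(K\xi)+\|L\xi\|_{1,2}$ and a solution $\bar\xi$ such that:
\begin{itemize}
\item[\bf(i)] the necessary condition \eqref{eq:N2} holds at $\bar\xi$;
\item[\bf(ii)] isolated calmness holds if and only if every cut of the graph has at most $m$ edges;
\item[\bf(iii)] if some cut has more than $m$ edges, then $h$ admits no cone test at $(\bar\xi,\ov)$.
\end{itemize}
If $\Phi_0,\ox_0,\ov_0$ are rational, then the new data are rational and computable in polynomial time.
\end{Theorem}

\begin{proof}
{\bf The construction.} The function $\varphi_0:=h_0-\la\ov_0,\cdot\ra$ is sublinear and nonnegative, and $\varphi_0(\ox_0)=0$. We use the variable $\xi=(\tau,\zeta,c,x,a,\sigma)$, where $x$ is the variable of the given problem, $\tau,a\in\R$, $\zeta\in\R^V$, $c\in\R^n$ and $\sigma\in\R^E$. Put
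\[
\bar\xi:=(1,0,0,\ox_0,0,0),\qquad\Phi\xi:=(\tau,\zeta,c),\qquad d:=\Phi_0(x-\tau\ox_0).
\]
By \eqref{eq:sol}, uniqueness and homogeneity,
\begin{equation}\label{eq:uniq}
\tau>0,\quad\varphi_0(x)=0,\quad d=0\qquad\Longrightarrow\qquad x=\tau\ox_0 .
\end{equation}
Define
\[
\rho(\zeta):=\frac1{2m}\sum_{ij\in E}|\zeta_i-\zeta_j|,\qquad\omega:=\max\big\{\|\zeta\|_\infty+\|c\|_\infty,\ \rho(\zeta)+\|c-d\|_\infty\big\}.
\]
Let $\mathcal F$ be the following list of linear forms in $\xi$, taken over all indices and signs:
\[
\pm(\zeta_i-\zeta_j)-\sigma_{ij},\qquad\pm\zeta_i\pm c_l-a,\qquad\frac1{2m}\sum_{ij\in E}\sigma_{ij}\pm(c_l-d_l)-a .
\]
The penalty $\pi(\xi):=\sum_{f\in\mathcal F}\max\{f(\xi),0\}$ satisfies $\omega\le a+\pi(\xi)$. Set
\[
\theta(\tau,a,d):=\|(\tau,a,d)\|-\tau,\qquad\varphi(\xi):=\varphi_0(x)+\theta(\tau,a,d)+2\pi(\xi).
\]
As $\theta$ is increasing and $1$-Lipschitz in $|a|$,
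\begin{equation}\label{eq:low}
\varphi(\xi)\ge\varphi_0(x)+\theta(\tau,\omega,d)+\pi(\xi).
\end{equation}
If $\sigma_{ij}=|\zeta_i-\zeta_j|$ and $a=\omega$, then $\pi(\xi)=0$ and equality holds in \eqref{eq:low}.

Fix an integer $N>\la\ov_0,\ox_0\ra$ and let
\[
h(\xi):=h_0(x)+\|(\tau,a,d)\|+\sum_{f\in\mathcal F}|f(\xi)|+\Big|N\tau-\la\ov_0,x\ra+\sum_{f\in\mathcal F}f(\xi)\Big| .
\]
This has the required form and polynomial size. Near $\bar\xi$ the expression in the last absolute value is positive, so $h(\xi)=\varphi(\xi)+(N+1)\tau$ there. Take $\bar\mu=1$ and $\bar b=(N+2,0,0)$. Then $\la\ov,\xi\ra=(N+1)\tau$ and $\partial h=\ov+\partial\varphi$ near $\bar\xi$. The point $\bar\xi$ is optimal because $\varphi\ge0=\varphi(\bar\xi)$.

If $\tau>0$ and $\varphi(\xi)=0$, then $a=0$, $d=0$ and $\pi(\xi)=0$, which forces $\zeta,c,\sigma$ to vanish. With \eqref{eq:uniq} we get
\begin{equation}\label{eq:zero}
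\varphi(\xi)=0\quad\Longleftrightarrow\quad\xi=\tau\bar\xi\qquad\mbox{when }\tau>0 .
\end{equation}
Thus $T_{\partial h^*(\ov)}(\bar\xi)=\R\bar\xi$, and (i) follows.

{\bf Case I: every cut has at most $m$ edges.} Then $\rho\le1$ on $\{\pm1\}^V$, and so $\rho\le\|\cdot\|_\infty$ by convexity. Hence $\omega\ge\omega_0:=\|\zeta\|_\infty+\|c\|_\infty$, with equality when $d=0$. Let $\xi$ be near $\bar\xi$, and suppose that $\partial\varphi(\xi)$ meets $\Im\Phi^*$. Then $\xi$ minimizes $\varphi$ with $(\tau,\zeta,c)$ held fixed. By \eqref{eq:low} and its equality case at $x=\tau\ox_0$, this minimum is $\theta(\tau,\omega_0,0)$. It follows that $\varphi_0(x)=0$, $d=0$ and $\pi(\xi)=0$. Therefore
\[
x=\tau\ox_0,\qquad a=\omega_0,\qquad0\le\sigma_{ij}\le2m\omega_0 .
\]
So $\|\xi-\bar\xi\|$ is at most a constant times $\|\Phi(\xi-\bar\xi)\|$. This rules out the sequences of Lemma~\ref{lem:seq}, and isolated calmness holds.

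{\bf Case II: $\rho(\chi)>1$ for some $\chi\in\{\pm1\}^V$.} Applied to the given problem, Lemma~\ref{lem:seq} provides $x_k=\ox_0+t_kw_k$ with $w_k\to w\ne0$, and vectors $\ell_k$, such that
\[
\Phi_0^*\ell_k\in\partial\varphi_0(x_k),\qquad\ell_k=o(t_k),\qquad d_k:=\Phi_0(x_k-\ox_0)=o(t_k).
\]
Choose $\ve_k>0$ with $\ve_k=o(t_k)$ and $\|d_k\|+\|\ell_k\|=o(\ve_k)$. Put $a_k:=\ve_k\rho(\chi)$ and
\[
\xi_k:=\big(1,\ \ve_k\chi,\ d_k,\ x_k,\ a_k,\ (\ve_k|\chi_i-\chi_j|)_{ij\in E}\big).
\]
For large $k$ we have $\omega=a_k$ at $\xi_k$, so $\pi(\xi_k)=0$ and \eqref{eq:low} is an equality there. Fix $\eta\in\partial\rho(\chi)$, and let $R_k:=\|(1,a_k,d_k)\|$ and $s_k:=(R_k\ell_k+d_k)/a_k$. Then $s_k\to0$. Once $\|s_k\|_1\le1$, the inequalities
\[
\varphi_0(x)\ge\la\ell_k,\Phi_0x\ra,\qquad\omega\ge\la\eta,\zeta\ra+\la s_k,c-d\ra,\qquad\|(\tau,\omega,d)\|\ge\frac{\tau+a_k\omega+\la d_k,d\ra}{R_k}
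\]
hold for all $\xi$, with equality at $\xi_k$; the first two use the sublinearity of $\varphi_0$ and $\rho$. Insert them in \eqref{eq:low} and write $\Phi_0x=d+\tau\Phi_0\ox_0$. The terms in $d$ cancel by the choice of $s_k$, leaving
\[
\varphi(\xi)\ge\Big(\la\ell_k,\Phi_0\ox_0\ra+\frac1{R_k}-1\Big)\tau+\frac{a_k}{R_k}\big(\la\eta,\zeta\ra+\la s_k,c\ra\big),
\]
again with equality at $\xi_k$. Thus $\partial\varphi(\xi_k)$ contains an element of $\Im\Phi^*$ of norm $O(\ve_k)=o(t_k)$. Moreover, $(\xi_k-\bar\xi)/t_k$ tends to the nonzero vector $(0,0,0,w,0,0)\in\Ker\Phi$. By Lemma~\ref{lem:seq}, isolated calmness fails. This proves (ii).

For (iii), keep $h$ and use the single measurement $\Phi'\xi:=\tau$ with datum $N+2$. The pair $(\bar\xi,\ov)$ is unchanged. By \eqref{eq:zero}, the only minimizer of $\varphi$ with $\tau>0$ fixed is $\tau\bar\xi$. As in Case~I, isolated calmness holds for $\Phi'$. Since $\Ker\Phi\subset\Ker\Phi'$, a cone test would give isolated calmness for $\Phi$ as well, contrary to Case~II.
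\end{proof}

For a norm $g$, let $\mathcal R(g)$ be the class of all seminorms $x\mapsto g(Kx)+\|Lx\|_{1,2}$ on Euclidean spaces. The next result shows that the polyhedrality hypothesis in \cite[Theorem~4.3]{NP26} is unavoidable for a characterization valid on this whole class.

\begin{Corollary}[Dichotomy for norms]\label{cor:dich}
For a norm $g$, consider the following assertions:
\begin{itemize}
\item[\bf(i)] every $h\in\mathcal R(g)$ admits a cone test at every point of $\gph\partial h$;
\item[\bf(ii)] for every problem \eqref{eq:P} with $h\in\mathcal R(g)$, uniqueness implies isolated calmness;
\item[\bf(iii)] all sets $\partial g^*(y)$ are polyhedral.
\end{itemize}
Then {\rm(i)}$\Leftrightarrow${\rm(ii)}$\Rightarrow${\rm(iii)}. All three are equivalent if $g$ has quadratic growth at every point of $\gph\partial g$.
\end{Corollary}

\begin{proof}
If (ii) holds, then $\mathcal C=\cone(\partial h^*(\ov)-\ox)$ gives a cone test by \eqref{eq:sol}. If (ii) fails, apply Theorem~\ref{thm:cut} to a path with two edges and $m=1$. The resulting regularizer belongs to $\mathcal R(g)$ and violates (i). Under (iii) and quadratic growth, (ii) follows from Theorem~\ref{thm:main}(c) applied to $(u,u')\mapsto g(u)+\|u'\|_{1,2}$.

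For (ii)$\Rightarrow$(iii) we need a classical fact; cf.\ \cite{K59,M57}. A closed convex cone $C$ is polyhedral if $\cone(C-u)=C+\R u$ is closed for all $u\in C$. To verify it, use induction on the dimension, and factor out the lineality space so that $C$ is pointed. For $0\ne u\in C$, the image of $C$ modulo $\R u$ is closed and inherits the hypothesis, since $C+\R u+\R u'=C+\R(u+u')$ for $u'\in C$. So $\cone(C-u)$ is generated by finitely many vectors of $C-u$, and $C$ agrees with $u+\cone(C-u)$ near $u$. A compact base of $C$ is then locally polyhedral and has finitely many extreme points.

Now suppose that $C=\partial g^*(y)$ is not polyhedral. There are $\ou\in C$ and $e\in T_C(\ou)\setminus(C+\R\ou)$. Necessarily $\ou\ne0$, so $\la y,\ou\ra=g(\ou)>0$. Subtracting a multiple of $\ou$ from $e$, we may assume $\la y,e\ra=0$. Choose a linear form $f$ with $f(\ou)=0>f(e)$, and let
\[
h_0:=g+|f|+|\la y,\cdot\ra+f|\in\mathcal R(g).
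\]
Near $\ou$ we have $h_0-2\la y,\cdot\ra=(g-\la y,\cdot\ra)+2\max\{f,0\}$. So $\partial h_0^*(2y)$ agrees there with $C\cap\{f\le0\}$. This set meets the line $\ou+\R e$ only at $\ou$, while $e$ is tangent to it. Let $\Phi_0$ be the orthogonal projection onto $e^\perp$, with data $(\Phi_0\ou+2y,1)$. Then $\ou$ is the unique solution by \eqref{eq:sol}, but \eqref{eq:N2} fails. Hence (ii) fails.
\end{proof}

\begin{Corollary}[Classification of Schatten exponents]
Fix $p\in[1,\infty]$ and consider all problems \eqref{eq:P} with $g(u)=\sum_J\|u_J\|_{S_p}$.
\begin{itemize}
\item[\bf(i)] If $1<p\le p_*$, then \eqref{eq:S} always characterizes isolated calmness.
\item[\bf(ii)] Otherwise some $g\circ K$ admits no cone test at some point. Moreover, deciding isolated calmness at a given solution, for rational data, is coNP-hard even among instances that satisfy \eqref{eq:N}.
\end{itemize}
\end{Corollary}

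\begin{proof}
Part (i) is Corollary~\ref{cor:Sch}. For (ii), a rational problem with a unique solution and without isolated calmness is given by Example~\ref{ex:group} if $p_*<p<\infty$, and by Example~\ref{ex:nuc} with $\gamma=0$ if $p=1$. The latter also serves for $p=\infty$, since $\max\{\|a\|,\|c\|\}$ is the spectral norm of the block diagonal matrix with blocks $a^T$ and $c^T$. A group Lasso term is a sum of Schatten norms of row vectors, so the construction of Theorem~\ref{thm:cut} stays in the class. It remains to recall that the maximum cut problem is NP-complete \cite{GJS76}.
\end{proof}

\section{Conclusion}

Perturbations of the data $(b,\mu)$ are milder than tilt perturbations, and this lets the tangent cone condition of Nghia and Pham work beyond quadratic growth. The admissible order $2+\alpha$ is sharp, and so are the thresholds $(3+\sqrt5)/2$ and $3$ that it gives for Schatten norms. For the analysis nuclear norm, the gap between the necessary and the sufficient condition cannot be closed by any cone test.

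The construction in Section~\ref{sec:lim} uses analysis operators that are not surjective. We do not know whether isolated calmness can be decided efficiently above the thresholds when $K$ is the identity.

\end{document}
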